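\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[a4paper, total={6.2in, 8.8in}]{geometry}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Sg}{\mathcal S}
\newcommand{\Er}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm x}
\newcommand{\xs}{\bm x^\ast}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\w}{\bm w}
\newcommand{\av}{\bm a}
\newcommand{\h}{\bm h}
\newcommand{\g}{\bm g}
\newcommand{\p}{\bm p}
\newcommand{\bxi}{\bm\xi}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
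\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Enumerating the Newton-stable eigenpairs of semirandom symmetric tensors at square-root cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orthogonal Newton correction method converges quadratically to a Newton-stable eigenpair of a symmetric tensor, provided that it is started nearby. We show how to construct the initial points. We consider tensors of fixed order $m\ge3$ and large dimension $n$ that are the sum of an orthogonally invariant Gaussian tensor, a signal supported on a fixed low-dimensional subspace, and an adversarial perturbation whose relative spectral norm is a fixed negative power of $\log n$. With high probability, a deterministic algorithm returns a point of quadratic convergence for every $\gamma$-Newton-stable eigenpair of every such tensor. If the norm of the tensor and $\log(1/\gamma)$ are polynomial in $n$, it takes $(m-1)^{n/2+o(n)}$ arithmetic operations, whereas homotopy continuation follows on the order of $(m-1)^n$ paths. For a purely Gaussian tensor it finds all real eigenpairs with high probability, at a cost within a factor $\exp(O(\sqrt n\log^{3/2}n))$ of their expected number. The main tool is a real analogue of the Lefschetz hyperplane theorem.
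\end{abstract}

\section{Introduction}

The real eigenvectors of a symmetric tensor, in the sense of Lim \cite{lim} and Qi \cite{qi}, are the critical points of a homogeneous polynomial on the unit sphere. This paper is about the cost of computing all of them.

A generic symmetric tensor of order $m\geq 3$ and dimension $n$ has $((m-1)^n-1)/(m-2)$ complex eigenpairs \cite{cs}. On average, few of these are real. For an orthogonally invariant Gaussian tensor of fixed order, the expected number of real eigenpairs is of order $\sqrt n\,(m-1)^{n/2}$ \cite{abc,breiding}. The complete methods in use are not known to benefit from this gap. Homotopy continuation \cite{chz} follows a path to every complex eigenpair and discards the non-real ones at the end, and we know of no better bound for the semidefinite hierarchy of \cite{cdn}.

Iterative methods stay in real space. The shifted power method \cite{km} reaches the local extrema of the polynomial. Jaffe, Weiss and Nadler \cite{jwn} introduced the orthogonal Newton correction method (O--NCM), which also reaches saddle points. Their main theorem says that an eigenpair with an invertible projected Hessian has a neighborhood from which O--NCM converges quadratically. They deduced that enough random initializations recover all real eigenpairs of a generic tensor, but gave no bound on how many are needed. Later work raised the local rate to cubic \cite{zhao,nguyenRQI} and obtained global convergence to some eigenpair \cite{lbx}. None of these results says how to enter the neighborhood of \emph{every} eigenpair.

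Here we remove the hypothesis of a close initial guess for a semirandom class of tensors, defined in Section~\ref{sec:problem}. Such a tensor is the sum of a Gaussian tensor, a low-rank signal, and a perturbation chosen by an adversary who has seen the Gaussian part. It need not be generic. Section~\ref{sec:local} reviews O--NCM and makes its radius of convergence explicit. Section~\ref{sec:method} presents an algorithm that produces an initial point within this radius for each $\gamma$-Newton-stable eigenpair. When the signal rank and the perturbation are small enough, and the norm of the tensor and $\log(1/\gamma)$ are polynomial in $n$, it succeeds with high probability in $(m-1)^{n/2+o(n)}$ operations (Theorem~\ref{thm:main}). This is the square root of the number of complex eigenpairs, up to a subexponential factor. For Gaussian tensors it matches the expected size of the output up to such a factor (Corollary~\ref{cor:all}). The result is asymptotic, and its limitations are discussed in Section~\ref{sec:discussion}.

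The algorithm drops a small fraction of the equations and then explores the resulting solution set, adding one coordinate at a time. Solving a system through a chain of linear sections is familiar over the complex numbers \cite{gls,hsw}. Over the reals it can fail, because a connected component may miss the section. We prove that in our model this does not happen, by a second-derivative argument modeled on the Morse-theoretic proof of the Lefschetz theorem \cite{af}. The closest algorithmic work is that of Montanari and Subag \cite{ms}. They use the negative curvature available in $\sqrt{n\log n}$ spare dimensions to find one solution of an underdetermined random system. Our size estimates build on the Kac--Rice computations of \cite{fyodorov,abc}.

\paragraph{Notation}
Vectors are bold and tensors are calligraphic. The unit sphere of $\R^j$ is $S_{j-1}$, and $\R^j$ is identified with the span of the first $j$ coordinate vectors of $\R^n$. The spectral norm $\nrm\T$ is the maximum of $|\T(\x_1,\dots,\x_m)|$ over unit vectors, and $\nrm\T_F$ is the Frobenius norm. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. The order $m\ge3$ is fixed. The letter $C$ and the constants in $O(\cdot)$ depend only on $m$ unless stated otherwise. An operation is an arithmetic operation, a comparison or a square root of real numbers.

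\section{The eigen-problem for semirandom tensors}\label{sec:problem}

\paragraph{Tensor eigenpairs}
For a real symmetric tensor $\T$ of order $m$ and dimension $n\ge2$, let
\begin{gather*}
\mu(\x)=\T(\x,\dots,\x),\qquad \g(\x)=\T(I,\x,\dots,\x)-\mu(\x)\x,\\
M(\x)=(m-1)\T(I,I,\x,\dots,\x).
\end{gather*}
A subscript, as in $M_\G$, indicates a tensor other than $\T$. A unit vector $\xs$ is an eigenvector if $\g(\xs)=0$, and its eigenvalue is then $\mu(\xs)$. For $\x\in S_{n-1}$, the \emph{projected Hessian} $H_p(\x)$ is the compression of $M(\x)-\mu(\x)I$ to $\x^\perp$. Thus $\g$ and $H_p$ are the Riemannian gradient and Hessian of $\mu/m$ on the sphere.

\begin{definition}[\cite{jwn}]
An eigenvector $\xs$ is \emph{$\gamma$-Newton-stable} if $\smin(H_p(\xs))\ge\gamma$, and \emph{Newton-stable} if this holds for some $\gamma>0$.
\end{definition}

\paragraph{Gaussian tensors}
Let $\G$ be the symmetrization of a tensor with i.i.d.\ $\mathcal N(0,1/n)$ entries. With this scaling, $\nrm\G$ is of order one with high probability. In any orthonormal basis, entries of $\G$ with different multisets of indices are independent, and an entry whose indices have multiplicities $\alpha_1,\dots,\alpha_n$ has variance $\alpha_1!\cdots\alpha_n!/(m!\,n)$. In particular, if $\x,\vv_1,\dots,\vv_k$ are orthonormal, then
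\begin{equation}\label{eq:laws}
\mu_\G(\x)\sim\mathcal N\big(0,\tfrac1n\big),\quad
\big(\G(\vv_i,\x,\dots,\x)\big)_i\sim\mathcal N\big(0,\tfrac1{mn}I\big),\quad
\big(\vv_i^TM_\G(\x)\vv_l\big)_{i,l}\sim\sqrt{\tfrac{m-1}{mn}}\;\mathrm{GOE},
\end{equation}
and the three are independent.

\paragraph{The semirandom model}
The model has a parameter $\kappa$ and a subspace $R\subset\R^n$, both fixed before $\G$ is drawn. We assume throughout that
\begin{equation}\label{eq:kappa}
C_1\sqrt{\frac{\log n}{n}}\le\kappa\le c_1,\qquad \dim R\le\frac{\kappa n}{50},
\end{equation}
where $C_1$ is a sufficiently large and $c_1$ a sufficiently small positive constant, depending only on $m$. In particular, $n$ is large.

\begin{definition}\label{def:adm}
Given $\G$, a tensor $\T$ is \emph{admissible} if $\T=\G+\Sg+\Er$ for symmetric tensors $\Sg,\Er$ such that
\[
\Sg(\vv,\cdot,\dots,\cdot)=0\quad\text{for all }\vv\perp R,\qquad\text{and}\qquad\nrm\Er<\kappa^6 .
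\]
\end{definition}

Both $\Sg$ and $\Er$ may depend on $\G$, and $\Sg$ may be arbitrarily large. The admissible tensors form an open set. No assumption is made that their eigenvectors are isolated or Newton-stable.

\section{Newton correction near a single eigenpair}\label{sec:local}

One step of O--NCM maps $\x\in S_{n-1}$ to
\[
\x'=\frac{\x+\uu}{\nrm{\x+\uu}},\qquad \uu=-H_p(\x)^{-1}\g(\x)\in\x^\perp .
\]
By \cite[Theorem 2]{jwn}, the iteration converges quadratically from some neighborhood of each Newton-stable eigenvector. We need the following quantitative version, which holds for every nonzero symmetric tensor. It is a standard argument of Kantorovich type, carried out in Appendix~\ref{app:local}.

\begin{proposition}\label{prop:local}
Let $\Lambda=m^2\nrm\T$, $\gamma>0$ and $\x\in S_{n-1}$.
\begin{itemize}
\item[(i)] The function $\smin(H_p(\cdot))$ is $\Lambda$-Lipschitz in the geodesic distance.
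\item[(ii)] If $\xs$ is $\gamma$-Newton-stable and $\nrm{\x-\xs}\le\gamma/(4\Lambda)$, then
\[
\nrm{\x'-\xs}\le\frac\Lambda\gamma\nrm{\x-\xs}^2\qquad\text{and}\qquad\nrm{\g(\x)}\ge\frac\gamma2\nrm{\x-\xs}.
\]
Hence the iterates from $\x_{(0)}=\x$ satisfy $\nrm{\x_{(k)}-\xs}\le4^{-2^k}$.
\item[(iii)] If $\smin(H_p(\x))\ge\gamma$ and $\nrm{\g(\x)}\le\gamma^2/(8\Lambda)$, then a $(\gamma/2)$-Newton-stable eigenvector lies within $2\nrm{\g(\x)}/\gamma$ of $\x$.
\end{itemize}
\end{proposition}

A local statement of this kind says little about random initialization. Hitting the cap in (ii) takes roughly $(4\Lambda/\gamma)^{n-1}$ uniform samples. Since $\gamma\le m\nrm\T$, this exceeds the number of complex eigenpairs even for the best-conditioned eigenvector. We therefore construct the initial points instead of sampling them.

\section{A Newton-based method for all stable eigenpairs}\label{sec:method}

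\subsection{Relaxed eigenvectors}

Let $D=\lceil\kappa n\rceil$. For $2D\le j\le n$ we restrict $\T$ to $\R^j$, so that $\T(I,\x,\dots,\x)\in\R^j$ and $M(\x)\in\R^{j\times j}$. Let $P$ be the projection of $\R^j$ onto the coordinates $D+1,\dots,j$. We drop the first $D$ eigenvector equations. The eigenvalue may then be unbounded, so we write it as a ratio $s/c$, where $\theta=(c,s)$ belongs to
\[
\Theta=\{(c,s)\in\R^2:\max(|c|,|s|)=1\}.
\]
Define
\begin{gather*}
F_\theta(\x)=P\big(c\,\T(I,\x,\dots,\x)-s\x\big),\\
\Sigma_j(\T)=\{\x\in S_{j-1}:F_\theta(\x)=0\text{ for some }\theta\in\Theta\}.
\end{gather*}
The sets $\Sigma_j(\T)$ are compact, $\Sigma_n(\T)$ contains all eigenvectors, and
\begin{equation}\label{eq:section}
\Sigma_j(\T)\cap\{x_j=0\}\subset\Sigma_{j-1}(\T).
\end{equation}
Call $\T$ \emph{regular} if, for every $j$, zero is a regular value of the map $(\x,\lambda)\mapsto P(\T(I,\x,\dots,\x)-\lambda\x)$ from $S_{j-1}\times\R$ to the range of $P$. For unit $\x$ the linear map $\T\mapsto\T(I,\x,\dots,\x)$ is onto, so almost every tensor is regular by the parametric Sard theorem.

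The next proposition shows that all of $\Sigma_j$ can be reached from $\Sigma_{j-1}$ by moving inside $\Sigma_j$. It is proved in Appendix~\ref{app:lefschetz}.

\begin{proposition}\label{prop:lefschetz}
With probability at least $1-3e^{-n}$ over $\G$, the following holds for every regular admissible $\T$ and every $2D<j\le n$. The function $|x_j|$ has no positive local minimum on $\Sigma_j(\T)$. In particular, every nonempty open and closed subset of $\Sigma_j(\T)$ meets the hyperplane $\{x_j=0\}$.
\end{proposition}

\subsection{Constructing the initial points}

All scales are powers of $L=n^4(1+\nrm\T_F)$:
\[
r=L^{-5},\qquad\rho=L^{-6},\qquad\delta=L^{-8},\qquad\eps=L^{-13}.
\]
Since $n$ is large, $L$ bounds the first two derivatives of the polynomial maps $F_\theta$ and $\g$ on the complex ball of radius $2$. It also bounds the Lipschitz constant of $F_\theta$ in $\theta$ on this ball, and $\Lambda\le L/n$. The algorithm uses three subroutines.

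\paragraph{Local charts}
Near a point $\z$, we leave $2D$ coordinates free and determine the others by Newton corrections with a frozen Jacobian. This is a Lyapunov--Schmidt reduction. The details are in Appendix~\ref{app:chart}.

\begin{lemma}\label{lem:chart}
Let $F$ be either $F_\theta$ with $j>2D$, or $\g$ with $j=n$. Suppose that $\z\in S_{j-1}$ satisfies $\nrm{F(\z)}\le2Lr$ and that the Jacobian $F'(\z)$ has at least $j-2D$ singular values $\ge\kappa^2$. For any integer $\ell\ge1$, one can compute in $(n\ell)^{O(D)}$ operations a coordinate projection $\pi:\R^j\to\R^{2D}$ and a polynomial map $\p:\R^{2D}\to\R^j$ of degree at most $\ell$ such that
\begin{equation}\label{eq:chart}
\nrm{\p(\pi(\x-\z))-\x}\le2^{1-\ell}+2L\nrm{F(\x)}\qquad\text{whenever }\nrm{\x-\z}\le r .
\end{equation}
Moreover, $\p$ is $L^3$-Lipschitz on the ball of radius $5r/4$ about the origin.
\end{lemma}

We call $\p$ a \emph{chart of accuracy $\tau$} when $\ell=\lceil\log_2(2/\tau)\rceil$.

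\paragraph{Lists with spacing}
To avoid exploring a region twice, we use the shifted grids of Chan \cite{chan}. A \emph{list with spacing $\rho$} uses the $n+1$ partitions of $\R^j$ into half-open cubes with vertices $i\rho(1,\dots,1)+(n+1)\rho\,\mathbb Z^j$, for $i=0,\dots,n$. A point offered to the list is stored unless, in one of the partitions, it shares a cube with a stored point.

If two points are closer than $\rho$, each coordinate separates them in at most one partition, so they share a cube. Stored points are therefore at least $\rho$ apart. Every offered point lies within $(n+1)\sqrt n\rho\le L\rho/4$ of a stored one. With a binary trie of occupied cubes, offering a unit vector costs a number of operations polynomial in $n$ and $\log(1/\rho)$.

\paragraph{Sample points}
The last step uses the following result of Renegar \cite{renegar}. Let a subset of the unit ball of $\R^k$ be defined by a bounded number of polynomial inequalities of degree at most $d$, where $d\ge2$, and let $0<\tau<1$. In $d^{O(k)}\log(2/\tau)$ operations one can compute $d^{O(k)}$ points such that every connected component of the set is within distance $\tau$ of one of them. We use it only with $k=2D$.

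\medskip
The method is stated in Algorithm~\ref{alg}. There $\Theta_\eps$ is an $\eps$-net of $\Theta$ with at most $10/\eps$ points, and candidates with $\p(\av)=0$ are skipped.

\begin{algorithm}[t]
\caption{Initial points for O--NCM}\label{alg}
\textbf{Input:} a symmetric tensor $\T$, the parameter $\kappa$, and $\gamma\in(0,1]$.
\begin{enumerate}
\item Form an $(r/2)$-net $X_{2D}$ of $S_{2D-1}$ with $L^{O(D)}$ points, by normalizing a cubic grid.
\item For $j=2D+1,\dots,n$, start an empty list $X_j$ with spacing $\rho$. Process once each point of $X_{j-1}$ and each point that gets stored in $X_j$. To process $\z$, do the following for every $\theta\in\Theta_\eps$ with $\nrm{F_\theta(\z)}\le2Lr$.
\begin{enumerate}
\item Compute a chart $\p$ of $F_\theta$ at $\z$ of accuracy $\eps$.
\item For every $\av\in\eps\mathbb Z^{2D}$ with $\nrm\av\le r$, offer $\y=\p(\av)/\nrm{\p(\av)}$ to $X_j$ if $\nrm{F_\theta(\y)}\le\delta$.
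\end{enumerate}
\item Set $t=\gamma/L$ and start an empty list $X$ with spacing $3t^3$. Do the following for every $\z\in X_n$ with $\nrm{\g(\z)}\le2Lr$.
\begin{enumerate}
\item Compute a chart $\p$ of $\g$ at $\z$ of accuracy $t^8$.
\item Compute sample points, with $\tau=t^9$, for the set
\[
Q_{\z}=\big\{\av:\ \nrm\av\le r,\ \ \nrm{\g(\p(\av))}\le t^7,\ \ \big|\nrm{\p(\av)}^2-1\big|\le t^7\big\}.
\]
\item For every sample point $\av$, offer $\y=\p(\av)/\nrm{\p(\av)}$ to $X$ if $\nrm{\g(\y)}\le2t^4$ and $\smin(H_p(\y))\ge\gamma/2$.
\end{enumerate}
\item Return $X$.
\end{enumerate}
\end{algorithm}

\subsubsection*{Convergence guarantees}

Algorithm~\ref{alg} is deterministic, and it is given neither $R$ nor the decomposition of $\T$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $m\ge3$ and let $\kappa$ and $R$ satisfy \eqref{eq:kappa}. With probability at least $1-e^{-\kappa n}$ over $\G$, the following holds simultaneously for all admissible tensors $\T$ and all $\gamma\in(0,1]$.
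\begin{itemize}
\item[(i)] From each point $\x_{(0)}$ returned by Algorithm~\ref{alg}, O--NCM converges quadratically to a real eigenvector $\xs$ of $\T$, with $\nrm{\x_{(k)}-\xs}\le4^{-2^k}$ for all $k\ge0$. Distinct points have distinct limits.
\item[(ii)] Every $\gamma$-Newton-stable eigenvector of $\T$ is one of these limits.
\item[(iii)] The number of operations is at most
\[
(m-1)^{n/2}\,\Big(n\,(1+\nrm\T)\log\frac2\gamma\Big)^{C\kappa n}.
\]
\end{itemize}
\end{theorem}

Suppose that $\nrm\T$ and $\log(1/\gamma)$ are polynomial in $n$. Then the cost is $(m-1)^{n/2+o(n)}$ whenever $\kappa=o(1/\log n)$. For instance, $\kappa=\log^{-2}n$ allows a signal subspace of dimension $n/(50\log^2n)$ and an adversarial perturbation of norm below $\log^{-12}n$.

If the signal and the perturbation do not depend on $\G$, the restriction to $\gamma$-Newton-stable eigenpairs disappears.

\begin{corollary}\label{cor:all}
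Assume \eqref{eq:kappa}, fix $q>0$, and let $n\ge n_0(m,q)$. Let $\T_0=\Sg+\Er$ be a deterministic tensor with $\Sg,\Er$ as in Definition~\ref{def:adm} and $\nrm{\T_0}\le n^q$. Run Algorithm~\ref{alg} on $\T=\T_0+\G$ with $\gamma=e^{-n^2}$. With probability at least $1-2e^{-\kappa n}$, it returns exactly one point of quadratic convergence for each real unit eigenvector of $\T$, in at most $(m-1)^{n/2}\exp(C_q\kappa n\log n)$ operations, where $C_q$ depends on $m$ and $q$. In particular, with the smallest $\kappa$ allowed by \eqref{eq:kappa}, all real eigenpairs of $\G$ are found with probability $1-o(1)$ in
\[
(m-1)^{n/2}\exp\big(O(\sqrt n\log^{3/2}n)\big)
\]
operations.
\end{corollary}

\begin{remark}
The last bound is within a factor $\exp(O(\sqrt n\log^{3/2}n))$ of the expected number of real eigenpairs of $\G$ \cite[Theorem 2.17]{abc}. For $m\ge32$ the number of real eigenpairs is known to concentrate at its mean \cite{sz}. For these orders, no algorithm that lists them with high probability can therefore have a smaller exponential rate.
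\end{remark}

\section{Discussion and summary}\label{sec:discussion}

For semirandom tensors, we have turned the local convergence theorem for O--NCM into a guarantee for all $\gamma$-Newton-stable eigenpairs at once, at roughly the square root of the cost of complex homotopy. We close with three limitations.

\paragraph{Runtime}
The constants are large, and the gain over homotopy appears only in dimensions far beyond present computations. We have not implemented the algorithm. We also do not know whether the subexponential overhead can be made polynomial, or whether uniformly random initializations attain the same exponential rate.

\paragraph{Certifying the output}
By Proposition~\ref{prop:local}, every returned point converges to a true eigenvector, whatever the input tensor is. Completeness of the list rests on a high-probability event that the algorithm does not verify.

\paragraph{Other random models}
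The proofs use the orthogonal invariance of $\G$. They do not cover the ensemble used in the experiments of \cite{jwn}, in which all distinct entries have the same variance.

\appendix

\section{\normalfont Proof of Proposition \ref{prop:local}}\label{app:local}

For (i), move $\x$ along a geodesic at unit speed, and let $\vv,\vv'$ be parallel unit tangent fields. Their derivatives in $\R^n$ have norm at most one. Hence the derivative of $(m-1)\T(\vv,\vv',\x,\dots,\x)-\mu(\x)\vv^T\vv'$ is at most $((m-1)m+m)\nrm\T=\Lambda$ in absolute value. Weyl's inequality gives the claim.

For the other two parts, note that $\gamma\le m\nrm\T$, so $\gamma/(4\Lambda)\le1/(4m)$. For $\w\perp\x$ put $\y=\x+\w$ and
\[
\Psi(\w)=(I-\x\x^T)\T(I,\y,\dots,\y)-\T(\x,\y,\dots,\y)\,\w .
\]
Then $\Psi(\w)=0$ if and only if $\y/\nrm\y$ is an eigenvector. Also $\Psi(0)=\g(\x)$ and $\Psi'(0)=H_p(\x)$. If $\nrm\w\le1/m$, then $\nrm\y^m\le1.2$, and
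\[
\nrm{\Psi''(\w)}\le1.2\nrm\T\big((m-1)(m-2)(1+\nrm\w)+2(m-1)\big)\le1.2\Lambda .
\]

In (ii), let $e=\nrm{\x-\xs}\le1/12$ and write $\xs=(\x+\w^*)/\nrm{\x+\w^*}$ with $\w^*\perp\x$. The norm of $\w^*$ is the tangent of the angle between $\x$ and $\xs$, so $e\le\nrm{\w^*}\le1.01e$. By (i), $\smin(H_p(\x))\ge0.74\gamma$. Taylor's formula gives
\[
\nrm{\g(\x)+H_p(\x)\w^*}\le0.6\Lambda\nrm{\w^*}^2 .
\]
It follows that $\nrm{\uu-\w^*}\le\Lambda e^2/\gamma$ and that $\nrm{\g(\x)}\ge(0.74-0.16)\gamma\nrm{\w^*}\ge\gamma e/2$. Normalization is $1$-Lipschitz outside the open unit ball, so $\nrm{\x'-\xs}\le\nrm{\uu-\w^*}$. By induction, $\nrm{\x_{(k)}-\xs}\le(\gamma/\Lambda)4^{-2^k}$.

In (iii), consider the map $\w\mapsto\w-H_p(\x)^{-1}\Psi(\w)$ on the ball of radius $2\nrm{\g(\x)}/\gamma\le\gamma/(4\Lambda)$ in $\x^\perp$. It is $0.3$-Lipschitz and moves the center by at most half the radius, so it has a fixed point. The corresponding eigenvector is within geodesic distance $2\nrm{\g(\x)}/\gamma$ of $\x$, and it is $(\gamma/2)$-Newton-stable by (i). \qed

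\section{\normalfont Proof of Lemma \ref{lem:chart}}\label{app:chart}

Let $k=j-2D$. We first find a well-conditioned $k\times k$ submatrix $B$ of $F'(\z)$. Let $e_i$ be the $i$th elementary symmetric polynomial in the squared singular values of $F'(\z)$. Summing over all $k\times k$ submatrices, the Cauchy--Binet formula gives
\[
\sum_B(\det B)^2=e_k>0,\qquad\sum_B\nrm{\operatorname{adj}B}_F^2\le n^2e_{k-1}.
\]
Any $k-1$ singular values omit one of the $k$ largest, so $ke_k\ge\kappa^4e_{k-1}$. Hence some invertible $B$ has $\nrm{B^{-1}}_F\le n^{3/2}\kappa^{-2}\le L$. We find one by trying all of the at most $n^{4D}$ submatrices.

Let $F_B$ consist of the components of $F$ indexed by the rows of $B$. Write a displacement from $\z$ as $\av+\h$, where $\h$ is supported on the columns of $B$ and $\av$ on the other $2D$ coordinates. These coordinates define $\pi$. For complex $\av$ with $\nrm\av\le2r$, consider
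\[
N_{\av}(\h)=\h-B^{-1}F_B(\z+\av+\h)
\]
on the complex ball $\nrm\h\le8L^2r$. Its derivative has norm at most $L^2(2r+8L^2r)\le1/2$, and $\nrm{N_{\av}(0)}\le4L^2r$. So $N_{\av}$ is a contraction of this ball. Let $\h(\av)$ be its fixed point and $\h_\ell(\av)$ the $\ell$th iterate from $0$. Then $\h_\ell$ is a polynomial map, bounded by $8L^2r\le1$ for $\nrm\av\le2r$, and $\nrm{\h_\ell(\av)-\h(\av)}\le2^{-\ell}$.

Let $\tilde\h$ be the truncation of $\h_\ell$ to degree $\ell$, and set $\p(\av)=\z+\av+\tilde\h(\av)$. We compute $\tilde\h$ by running the $\ell$ iterations modulo monomials of degree above $\ell$, which takes $(n\ell)^{O(D)}$ operations.

By Cauchy's estimate, the homogeneous part of $\h_\ell$ of degree $i$ has norm at most $8L^2r\,(\nrm\av/2r)^i$. Hence $\nrm{\tilde\h(\av)-\h_\ell(\av)}\le2^{-\ell}$ for $\nrm\av\le r$. Also $\nrm{\tilde\h(\av)}\le32L^2r$ for $\nrm\av\le3r/2$. A second use of Cauchy's estimate gives $\nrm{\tilde\h'(\av)}\le128L^2$ for $\nrm\av\le5r/4$, which proves the Lipschitz bound.

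Finally, let $\x=\z+\av+\h$ with $\nrm{\x-\z}\le r$. Since $N_{\av}$ contracts by a factor $1/2$,
\[
\nrm{\h-\h(\av)}\le2\nrm{\h-N_{\av}(\h)}\le2L\nrm{F(\x)}.
\]
Adding the three errors gives \eqref{eq:chart}. \qed

\section{\normalfont Uniform properties of the Gaussian tensor}\label{app:gauss}

From now on $K=\lfloor D/40\rfloor$, so that $\dim R\le K$. The constants denoted by $C$ do not depend on $c_1$ or $C_1$, which are chosen last. We begin with two auxiliary facts on GOE matrices. Estimates of both types are known (see \cite{nguyenOver,gz}), and we include short proofs of the forms we need.

\begin{lemma}\label{lem:goe}
There is an absolute constant $c_0>0$ with the following property. Let $A$ be a $k\times k$ GOE matrix.
\begin{itemize}
\item[(i)] If $200\le K\le k$, a fixed interval of length at most $c_0K^{3/2}/k$ contains $K$ or more eigenvalues of $A$ with probability at most $2e^{-K^2/40}$.
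\item[(ii)] For large $k$, at least $k/10$ eigenvalues of $A$ exceed $\sqrt k/2$ with probability at least $1-e^{-k^2/2000}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let the interval be $[y-\tau,y+\tau]$ and let $l=\lfloor K/4\rfloor$. The eigenvector matrix of $A$ may be taken Haar distributed and independent of the eigenvalues. Condition on the eigenvalues, and suppose that $K$ of them lie in the interval. Let $U$ be the $l\times K$ matrix formed by the first $l$ coordinates of the corresponding eigenvectors. It has the law of $K$ columns of $(\Gamma\Gamma^T)^{-1/2}\Gamma$, where $\Gamma$ is a standard Gaussian $l\times k$ matrix. By the standard bounds on extreme singular values \cite[Theorem II.13]{ds}, with conditional probability at least $1/2$,
\[
\smin(U)\ge\frac{\sqrt K-\sqrt l-3}{\sqrt k+\sqrt l+3}\ge\frac18\sqrt{\frac Kk}.
\]
In that case the leading $l\times l$ block $Q$ of $(A-y-\mathrm i\tau)^{-1}$ satisfies
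\[
\operatorname{Im}Q\succeq\frac1{2\tau}UU^T\succeq\frac K{128k\tau}I,\qquad\text{so that}\qquad\nrm{Q^{-1}}\le\frac{128k\tau}K .
\]
By the Schur complement formula, $Q^{-1}=A_l-Z$, where $A_l$ is the leading block of $A$ and $Z$ is a complex symmetric matrix independent of $A_l$. Hence $\nrm{A_l-\operatorname{Re}Z}_F\le128\sqrt l\,k\tau/K$.

The block $A_l$ has $d=l(l+1)/2\ge K^2/40$ independent entries, each with density at most one. A ball of radius $\varrho$ in $\R^d$ has volume at most $(5\varrho/\sqrt d)^d$. The last inequality therefore holds with probability at most $(Ck\tau/K^{3/2})^d$, which is at most $e^{-d}$ for small $c_0$.

(ii) Let $\psi$ vanish on $(-\infty,1/2]$, equal $1$ on $[1,\infty)$, and be linear in between. Put $\Phi=\operatorname{tr}\psi(A/\sqrt k)$. The semicircle law gives mass $0.195\ldots$ to $[1,2]$, so $\E\Phi\ge0.19k$ for large $k$. By the Hoffman--Wielandt inequality, $\Phi$ is a $2\sqrt2$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration gives $\Prob(\Phi<k/10)\le\exp(-(0.09k)^2/16)$.
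\end{proof}

\begin{lemma}\label{lem:good}
There is a constant $C_0$ such that, with probability at least $1-3e^{-n}$, the following hold for all $2D<j\le n$, all $\x\in S_{j-1}$ and all $(c,s)\in\Theta$.
\begin{itemize}
\item[(G1)] $\nrm\G\le C_0$.
\item[(G2)] The $j\times j$ matrix $cM_\G(\x)-sI$ has at most $K$ singular values below $2\kappa^2$.
\item[(G3)] For every unit $\bxi\in\R^j$ orthogonal to $\x$, there is a subspace $V\subset\R^j$ of dimension $2K+2$ on which
\[
\nrm{P(cM_\G(\x)-sI)\vv}\le\kappa^6\nrm\vv\qquad\text{and}\qquad\G(\bxi,\vv,\vv,\x,\dots,\x)\ge\kappa\nrm\vv^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For unit vectors, $\G(\x_1,\dots,\x_m)$ has variance at most $1/n$. A union bound over a $1/(2m)$-net in each argument gives, for a suitable $C_0\ge4$,
\begin{equation}\label{eq:tail}
\Prob(\nrm\G>\tau)\le2(1+4m)^{mn}e^{-n\tau^2/8}\le e^{-n\tau^2/16}\qquad(\tau\ge C_0).
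\end{equation}
So (G1) fails with probability at most $e^{-n}$.

Suppose that (G1) holds and (G2) fails at $(j,\x,c,s)$. Then $|c|>1/(2mC_0)$, since otherwise $|s|=1$ and all singular values are at least $1/2$. Thus $M_\G(\x)$ has $K+1$ eigenvalues within $C\kappa^2$ of $\lambda=s/c$, where $|\lambda|\le2mC_0$. With a larger $C$, this remains true after moving $(\x,\lambda)$ to the nearest point of a fixed $\kappa^2$-net, which has $e^{O(n\log n)}$ points. By interlacing, the compression of $M_\G(\x)$ to $\x^\perp$ then has $K$ eigenvalues within $C\kappa^2$ of $\lambda$.

By \eqref{eq:laws}, at a fixed net point this is the event that a GOE matrix of size $j-1$ has $K$ eigenvalues in a fixed interval of length $C\kappa^2\sqrt n$. For small $\kappa$ this length is below $c_0K^{3/2}/n$. Lemma~\ref{lem:goe}(i) and a union bound give total probability $e^{O(n\log n)-K^2/40}$, which is at most $e^{-n}$ when $C_1$ is large.

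For (G3), first fix $j,\x,\bxi,c,s$. The kernel of $P(cM_\G(\x)-sI)$ has dimension at least $D$. Choose in it $k=D-2$ orthonormal vectors $\vv_i$ orthogonal to $\x$ and $\bxi$, as measurable functions of $M_\G(\x)$. In an orthonormal basis containing $\x$, the matrix $M_\G(\x)$ involves only entries of $\G$ with at most two indices other than that of $\x$. The trilinear form $\G(\cdot,\cdot,\cdot,\x,\dots,\x)$ on $\x^\perp$ involves only entries with exactly three such indices. The two are therefore independent, and conditionally on $M_\G(\x)$,
\[
\big(\G(\bxi,\vv_i,\vv_l,\x,\dots,\x)\big)_{i,l}\sim\big(m(m-1)(m-2)n\big)^{-1/2}\,\mathrm{GOE}.
\]
By Lemma~\ref{lem:goe}(ii), except with probability $e^{-k^2/2000}$, the kernel contains a subspace of dimension at least $k/10\ge2K+2$ on which
\[
\G(\bxi,\vv,\vv,\x,\dots,\x)\ge C^{-1}\sqrt\kappa\,\nrm\vv^2\ge2\kappa\nrm\vv^2 .
\]
Now take a union bound over $j$ and over a $\kappa^7$-net of the allowed tuples $(\x,\bxi,c,s)$. The net has $e^{O(n\log n)}$ points, so for large $C_1$ the total failure probability is at most $e^{-n}$. Under (G1), moving from a net point to a tuple at distance at most $\kappa^7$ changes both the matrix and the quadratic form by at most $C\kappa^7$ in norm. The same subspace then satisfies (G3).
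\end{proof}

We record a consequence for an admissible tensor $\T=\G+\Sg+\Er$. We have $\nrm{M_\Er(\x)}\le m\kappa^6\le\kappa^2$ and $\operatorname{rank}M_\Sg(\x)\le K$. Under (G2), the number of singular values $\ge\kappa^2$ is therefore at least
\begin{equation}\label{eq:ranks}
j-K\ \text{ for }\ cM_{\G+\Er}(\x)-sI,\qquad j-2K\ \text{ for }\ cM(\x)-sI .
\end{equation}
Multiplying by $P$ lowers these numbers by at most $D$. The Jacobian $\g'(\x)$ differs by a matrix of rank at most one from $M(\x)-\mu(\x)I$, and the latter equals $\max(1,|\mu(\x)|)(cM(\x)-sI)$ for some $(c,s)\in\Theta$. Hence the singular value hypothesis of Lemma~\ref{lem:chart} holds in every call made by Algorithm~\ref{alg}.

\section{\normalfont Proof of Proposition \ref{prop:lefschetz}}\label{app:lefschetz}

Assume (G1)--(G3), and suppose that $|x_j|$ has a positive local minimum at $\x\in\Sigma_j(\T)$. Let $F_{(c,s)}(\x)=0$. Since $j>D$, we have $P\x\ne0$, and so $c\ne0$. With $\lambda=s/c$, the pair $(\x,\lambda)$ is a local minimizer of $|x_j|$ subject to
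\[
P(\T(I,\x,\dots,\x)-\lambda\x)=0,\qquad\nrm\x^2=1 .
\]
By regularity the constraints have independent gradients. So there are multipliers $\bxi=P\bxi$ and $\nu$ for which
\[
|x_j|-\bxi^T\big(\T(I,\x,\dots,\x)-\lambda\x\big)-\tfrac\nu2(\nrm\x^2-1)
\]
is stationary and has a positive semidefinite Hessian on the tangent space of the constraints.

Stationarity in $\lambda$ gives $\bxi^T\x=0$, and the constraint then gives $\bxi^T\T(I,\x,\dots,\x)=0$. Taking the inner product of the gradient in $\x$ with $\x$ yields $\nu=|x_j|>0$. The second-order condition, in directions that keep $\lambda$ fixed, now reads
\begin{equation}\label{eq:second}
(m-1)(m-2)\,\T(\bxi,\vv,\vv,\x,\dots,\x)+|x_j|\,\nrm\vv^2\le0
\end{equation}
for all $\vv\perp\x$ with $P(cM(\x)-sI)\vv=0$. We construct such a vector that violates \eqref{eq:second}.

Write $\bxi=\nrm\bxi\hat\bxi$ with $\hat\bxi$ a unit vector orthogonal to $\x$, chosen arbitrarily if $\bxi=0$. Let $V$ be the subspace given by (G3) for $\hat\bxi$, and let $J=P(cM_{\G+\Er}(\x)-sI)$. Let $\Pi$ be the projection onto the left singular vectors of $J$ with singular values $\ge\kappa^2$. By \eqref{eq:ranks}, $P-\Pi$ has rank at most $K$. For $\vv_0\in V$, let $\vv$ be its orthogonal projection onto $\ker\Pi J$. Then
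\[
\nrm{\vv-\vv_0}\le\kappa^{-2}\nrm{J\vv_0}\le C\kappa^4\nrm{\vv_0}.
\]
The requirements $(P-\Pi)J\vv=0$, $\vv\perp R$ and $\vv\perp\x$ amount to at most $2K+1$ linear conditions on $\vv_0$. Some unit vector $\vv_0\in V$ satisfies all of them.

For this choice, $J\vv=0$ and $\Sg(\vv,\cdot,\dots,\cdot)=0$. Hence $P(cM(\x)-sI)\vv=0$, and
\[
\T(\hat\bxi,\vv,\vv,\x,\dots,\x)=(\G+\Er)(\hat\bxi,\vv,\vv,\x,\dots,\x)\ge\kappa-C\kappa^4>0 .
\]
Since $\vv\ne0$, this contradicts \eqref{eq:second}.

For the last assertion, $|x_j|$ attains its minimum on any nonempty open and closed subset of the compact set $\Sigma_j(\T)$. That is a local minimum on $\Sigma_j(\T)$, so its value is zero. \qed

\section{\normalfont The size of the lists}\label{app:size}

We count in two steps. At the coarse scale $\kappa^3$, the approximate solutions for all admissible tensors are covered by balls that depend only on $\G$. Inside each ball, they are nearly determined by $2D$ coordinates.

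The first step uses a generating function of K\"osters \cite[Section 2]{kosters}. If $A_k$ is a $k\times k$ GOE matrix and $|z|<1$, then
\[
\sum_{k\ge0}\frac{z^k}{k!}\,\E\big[\det(A_k-y_1)\det(A_k-y_2)\big]
=\frac{\exp\Big(\dfrac{y_1y_2z-\frac12(y_1^2+y_2^2)z^2}{1-z^2}\Big)}{(1-z)^{5/2}(1+z)^{1/2}} .
\]
The coefficients are polynomials in $y_1,y_2$, so the identity holds for complex values. For $y_{1,2}=y\pm\mathrm i\omega$ and $0<z<1$ all terms are nonnegative. Keeping one term and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:det}
\E|\det(A_k-y-\mathrm i\omega)|\le\frac{\sqrt{k!}}{z^{k/2}(1-z)^{5/4}}\exp\Big(\frac{y^2z}{2(1+z)}+\frac{\omega^2z}{2(1-z)}\Big).
\end{equation}

\begin{lemma}\label{lem:coarse}
Fix a constant $C_2$. Let $W\subset\R^n$ be a subspace of dimension $k+1\ge2$, and let $\uu\perp W$ and $b>0$ satisfy $\nrm\uu^2+b^2=1$. On the unit sphere of $W$ define
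\[
\varphi(\w)=\frac{\mu_\G(\uu+b\w)}{mb}.
\]
There is a random variable $N\geq0$ with $\E N\le e^{C\kappa n}(m-1)^{n/2}$ such that, under (G1), every $\kappa^3$-separated set of points with $\nrm{\grad\varphi}\le C_2\kappa^6$ has at most $N$ elements. Here $C$ depends only on $m$ and $C_2$.
\end{lemma}

\begin{proof}
Let $v_k(\tau)$ be the volume of a ball of radius $\tau$ in $\R^k$. Define
\[
\Delta(\w)=\det\big((\Hess\varphi(\w))^2+\kappa^4I\big)^{1/2},\qquad
\mathcal I(\tau)=\frac1{v_k(\tau)}\int_{\{\nrm{\grad\varphi}\le\tau\}}\Delta(\w)\,d\w .
\]
We first bound the size of the separated set by $\mathcal I$. Under (G1), the covariant derivatives of $\varphi$ of orders one to three are bounded by $C$, uniformly in $b$. At a point $\w$ of the set, let $H=\Hess\varphi(\w)$ and consider the ellipsoid of tangent vectors
\[
\big\{\vv:\nrm{(H^2+\kappa^4I)^{1/2}\vv}\le\kappa^5/4\big\}.
\]
Its volume is $v_k(\kappa^5/4)/\Delta(\w)$, and its elements have norm at most $\kappa^3/4$. The images of these ellipsoids under the exponential map are therefore disjoint.

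On such an image, Taylor's formula gives
\[
\nrm{\grad\varphi}\le C_2\kappa^6+\kappa^5/4+C\kappa^6\le\tau_0:=(1+C\kappa)\kappa^5/4 .
\]
The eigenvalues of the Hessian there differ from those of $H$ by at most $C\kappa^3$. The function $y\mapsto\frac12\log(y^2+\kappa^4)$ is $\kappa^{-2}$-Lipschitz, so $\Delta\ge e^{-C\kappa n}\Delta(\w)$ on the image. The Jacobian of the exponential map is $(\sin\nrm\vv/\nrm\vv)^{k-1}\ge e^{-\kappa n}$. Each point thus contributes at least $e^{-C\kappa n}$ to $\mathcal I(\tau_0)$, and we may take $N=e^{C\kappa n}\mathcal I(\tau_0)$.

It remains to bound $\E\,\mathcal I(\tau_0)$. Let $\x=\uu+b\w$. Tangent vectors $\vv,\vv'$ at $\w$ are orthogonal to both $\x$ and $\w$, and
\[
\vv^T\grad\varphi=\G(\vv,\x,\dots,\x),\qquad
\Hess\varphi(\vv,\vv')=b\,\vv^TM_\G(\x)\vv'-\G(\w,\x,\dots,\x)\,\vv^T\vv'.
\]
Since $\w^T\x=b$, the variable $\G(\w,\x,\dots,\x)$ has variance $(b^2+(1-b^2)/m)/n$. Put $\beta=1/((m-1)b^2)$. By \eqref{eq:laws}, the gradient is $\mathcal N(0,I/(mn))$ and is independent of the Hessian, whose law is that of
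\[
(mn\beta)^{-1/2}\big(A_k-\sqrt{1+\beta}\,ZI\big).
\]
Here $Z$ is a standard Gaussian variable independent of $A_k$. Bounding the density of the gradient by its maximum gives
\[
\E\,\mathcal I(\tau_0)\le\vol(S_k)\,(2\pi\beta)^{-k/2}\,\E\big|\det(A_k-\sqrt{1+\beta}\,Z-\mathrm i\omega)\big|,\qquad\omega^2=mn\beta\kappa^4 .
\]
Apply \eqref{eq:det} conditionally on $Z$, with $z=(1-\kappa)/\max(1,\beta)$. Both $1-z$ and $1-\beta z$ are at least $\kappa$. Hence
\[
\frac{\omega^2z}{1-z}\le m\kappa^3n,\qquad
\E\exp\Big(\frac{(1+\beta)zZ^2}{2(1+z)}\Big)=\Big(\frac{1+z}{1-\beta z}\Big)^{1/2}\le\sqrt{\frac2\kappa}.
\]
Stirling's formula gives $\vol(S_k)(2\pi)^{-k/2}\sqrt{k!}\le Ck^{1/4}$. Finally, $\beta z\ge(1-\kappa)/(m-1)$ because $b\le1$. Altogether,
\[
\E\,\mathcal I(\tau_0)\le Cn^{1/4}\kappa^{-7/4}e^{m\kappa^3n/2}(\beta z)^{-k/2}\le e^{C\kappa n}(m-1)^{n/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
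For $2D<j\le n$ there is a random variable $Y_j\ge0$, a function of $\G$ alone, with $\E Y_j\le n^{CD}(m-1)^{n/2}$ and the following property. Under (G1) and (G2), for every admissible input, the list $X_j$ never holds more than $L^{CD}Y_j$ points.
\end{lemma}

\begin{proof}
Let $W=\{\vv\in\R^j:P\vv=\vv,\ \vv\perp R\}$, and let $P_W$ be the projection onto it. Its codimension in $\R^j$ is at most $D+K$. The signal drops out after projecting onto $W$, so each $\x\in X_j$ satisfies, for some $\theta=(c,s)\in\Theta_\eps$,
\begin{equation}\label{eq:resid}
\nrm{f_\theta(\x)}\le\delta,\qquad f_\theta(\x)=P_W\big(c\,(\G+\Er)(I,\x,\dots,\x)-s\x\big).
\end{equation}

\emph{The coarse cover.} Write $\x=\uu+b\w$, with $\uu\perp W$, $b\ge0$ and $\w$ a unit vector in $W$. The points with $b\le\kappa^3$ lie within $2\kappa^3$ of the unit sphere of $W^\perp\cap\R^j$. They are covered by $n^{O(D)}$ balls of radius $3\kappa^3$ with centers on that sphere.

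If $b>\kappa^3$, then $|c|\ge\kappa^3/C$. Indeed, either $|c|=1$, or $|s|=1$ and \eqref{eq:resid} gives $b\le\delta+C|c|$. The component of $P_W\G(I,\x,\dots,\x)$ orthogonal to $\w$ therefore has norm at most $C\delta/\kappa^3+\kappa^6\le2\kappa^6$.

Fix a $\kappa^6$-net of the set of pairs $(\uu,b)$ with $\uu\in W^\perp\cap\R^j$, $b\ge\kappa^3$ and $\nrm\uu^2+b^2=1$. It has $n^{O(D)}$ points. For the net point $(\tilde\uu,\tilde b)$ nearest to $(\uu,b)$, the function $\varphi$ of Lemma~\ref{lem:coarse} satisfies $\nrm{\grad\varphi(\w)}\le C_2\kappa^6$, with $C_2$ depending only on $m$. At each net point, take a maximal $\kappa^3$-separated set of vectors $\tilde\w$ with this gradient bound. Then $\x$ is within $2\kappa^3$ of one of the points $\tilde\uu+\tilde b\tilde\w$.

Let $Y_j$ be the number of balls used for $b\le\kappa^3$, plus the sum over the net of the variables $N$ from Lemma~\ref{lem:coarse}. Its mean is as claimed, and $X_j$ is covered by at most $Y_j$ balls of radius $3\kappa^3$ with centers on $S_{j-1}$.

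\emph{Inside one ball.} Fix a ball with center $\x_0$, and fix $\theta\in\Theta_\eps$. On the ball, $f_\theta'$ is within $C\kappa^3$ of $J_0=P_W(cM_\G(\x_0)-sI)$. By (G2), there is a subspace $V_0\subset\R^j$ of dimension at most $D+2K\le2D$ such that $\nrm{J_0\vv}\ge2\kappa^2\operatorname{dist}(\vv,V_0)$ for all $\vv$.

Let $\vv$ be the difference of two stored points in the ball that satisfy \eqref{eq:resid} with this $\theta$. Then $\nrm\vv\ge\rho$ and $\nrm{J_0\vv}\le2\delta+C\kappa^3\nrm\vv$. Consequently,
\[
\operatorname{dist}(\vv,V_0)\le\delta\kappa^{-2}+C\kappa\nrm\vv\le\nrm\vv/2 .
\]
The projections of these stored points onto $V_0$ are thus $(\rho/2)$-separated, so there are at most $(5/\rho)^{2D}$ of them. Summing over $\theta$ and over the balls proves the lemma.
\end{proof}

\section{\normalfont Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:all}}\label{app:main}

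Since the input need not be regular, we show that Step 2 covers the relaxed eigenvectors of nearby regular tensors.

\begin{lemma}\label{lem:cover}
Assume (G1)--(G3), and run Algorithm~\ref{alg} on an admissible tensor $\T$. Let $\T'$ be regular and admissible, with $\nrm{\T'-\T}\le\eps$. Then for $2D\le j\le n$, every point of $\Sigma_j(\T')$ is within $r/2$ of $X_j$.
\end{lemma}

\begin{proof}
Each stage terminates, because its stored points are $\rho$-separated on a sphere. The claim holds for $j=2D$ by construction. Let $j>2D$, and assume it for $j-1$.

Suppose that $\x\in\Sigma_j(\T')$ is within $r$ of a point $\z$ processed at stage $j$. We show that $\x$ is within $r/2$ of $X_j$. Some $\theta\in\Theta_\eps$ has $\nrm{F_\theta(\x)}\le2L\eps$, where $F_\theta$ is formed with $\T$. Then $\nrm{F_\theta(\z)}\le2Lr$, so a chart is computed for this $\theta$.

Let $\hat\x$ be obtained from $\x$ by rounding the coordinates $\pi(\x-\z)$ toward zero to multiples of $\eps$. Then $\nrm{\hat\x-\z}\le r$ and $\nrm{\hat\x-\x}\le\sqrt n\eps$, and $\av=\pi(\hat\x-\z)$ is one of the grid points of Step 2(b). Applying \eqref{eq:chart} to $\hat\x$ gives
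\[
\nrm{\p(\av)-\x}\le\sqrt n\eps+\eps+2L(2L\eps+L\sqrt n\eps)\le L^3\eps/2 .
\]
The normalized point $\y$ is therefore within $L^3\eps$ of $\x$, and $\nrm{F_\theta(\y)}\le2L\eps+L^4\eps\le\delta$. So $\y$ is offered to $X_j$, and $\x$ is within $L^3\eps+L\rho/4\le r/2$ of a stored point.

It follows that the closed set $U=\{\x\in\Sigma_j(\T'):\operatorname{dist}(\x,X_j)\le r/2\}$ is also open in $\Sigma_j(\T')$, because all points of $X_j$ are processed. All points of $X_{j-1}$ are processed as well. By \eqref{eq:section} and the induction hypothesis, $U$ therefore contains $\Sigma_j(\T')\cap\{x_j=0\}$. The complement of $U$ is open and closed and misses the hyperplane. By Proposition~\ref{prop:lefschetz}, whose proof used only (G1)--(G3), it is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event that (G1)--(G3) hold and $\sum_jY_j\le2e^{\kappa n}\sum_j\E Y_j$. It depends only on $\G$. By Lemma~\ref{lem:good} and Markov's inequality, its probability is at least $1-3e^{-n}-\frac12e^{-\kappa n}\ge1-e^{-\kappa n}$. Below we use $t=\gamma/L\le1/L$ and $t\le\gamma/(16\Lambda)$.

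(i) A point $\y$ offered to $X$ has $\nrm{\g(\y)}\le2t^4$ and $\smin(H_p(\y))\ge\gamma/2$. By Proposition~\ref{prop:local}(iii), it lies within $8t^4/\gamma\le t^3$ of a $(\gamma/4)$-Newton-stable eigenvector. By Proposition~\ref{prop:local}(ii), O--NCM converges from $\y$ to this eigenvector at the stated rate. Two offered points with the same limit are at most $2t^3$ apart, so they are not both stored.

(ii) By Proposition~\ref{prop:local}(ii), distinct $(\gamma/4)$-Newton-stable eigenvectors are more than $t$ apart. Each offered point lies within $3Lt^3/4\le t^2$ of a stored point, which must then have the same limit. It thus suffices to show that every $\gamma$-Newton-stable eigenvector $\xs$ is the limit of an offered point.

Admissible tensors form an open set, regular tensors are dense, and $H_p(\xs)$ is invertible. By the implicit function theorem, some $\T'$ as in Lemma~\ref{lem:cover} has an eigenvector within $r/2$ of $\xs$. Hence some $\z\in X_n$ is within $r$ of $\xs$, and Step 3 computes a chart $\p$ at $\z$. By \eqref{eq:chart}, the point $\av^*=\pi(\xs-\z)$ satisfies $\nrm{\p(\av^*)-\xs}\le t^8$, so $\av^*\in Q_{\z}$.

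For $\av\in Q_{\z}$ put $\y(\av)=\p(\av)/\nrm{\p(\av)}$. Then $\nrm{\g(\y(\av))}\le t^7+Lt^7\le2t^6$. By Proposition~\ref{prop:local}(ii),
\[
\nrm{\y(\av)-\xs}\le t\quad\Longrightarrow\quad\nrm{\y(\av)-\xs}\le4t^6/\gamma\le t^5 .
\]
By continuity, $\y$ maps the whole connected component of $\av^*$ in $Q_{\z}$ to within $t^5$ of $\xs$. One of the sample points is within $t^9\le r/4$ of this component, and $\p$ is $L^3$-Lipschitz there. The corresponding candidate $\y$ is therefore within $2t^5$ of $\xs$. It satisfies $\nrm{\g(\y)}\le2Lt^5\le2t^4$, and $\smin(H_p(\y))\ge\gamma/2$ by Proposition~\ref{prop:local}(i). So it is offered to $X$, and its limit is $\xs$.

(iii) By Lemma~\ref{lem:size}, the lists $X_{2D},\dots,X_n$ hold at most $L^{O(D)}(m-1)^{n/2}$ points in total. Each point is processed at most twice in Step 2. Processing it involves at most $10/\eps$ charts of degree $O(\log L)$, each evaluated at no more than $(3r/\eps)^{2D}$ grid points, and so costs $L^{O(D)}$ operations.

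In Step 3, the charts and the inequalities defining $Q_{\z}$ have degree $O(\log(L/\gamma))$ in $2D$ variables. The test on $\smin$ asks whether $H_p^2-\gamma^2I/4$ is positive semidefinite, which Gaussian elimination decides. Each point of $X_n$ thus costs $(n\log(L/\gamma))^{O(D)}$ operations. Since $D\le2\kappa n$ and $L\le n^{4+m/2}(1+\nrm\T)$, the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
By Theorem~\ref{thm:main}, it suffices to show that all eigenvectors of $\T=\T_0+\G$ are $e^{-n^2}$-Newton-stable with probability at least $1-e^{-n}$. The parametric Sard theorem shows that almost surely they are all Newton-stable, and hence finite in number. Consider
\[
\mathcal J(\tau)=\frac1{v_{n-1}(\tau)}\int_{\{\x\in S_{n-1}:\ \nrm{\g(\x)}\le\tau\}}\nrm{H_p(\x)}^{n-2}\,d\x .
\]
As $\tau\to0$, a change of variables near each eigenvector shows that $\mathcal J(\tau)$ tends to
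\[
\sum_{\xs}\frac{\nrm{H_p(\xs)}^{n-2}}{|\det H_p(\xs)|}\ \ge\ \sum_{\xs}\frac1{\smin(H_p(\xs))}.
\]
By \eqref{eq:laws}, $\g(\x)$ is independent of $H_p(\x)$, and its density on $\x^\perp$ is at most $(mn/2\pi)^{(n-1)/2}$. The product of this bound and $\vol(S_{n-1})$ is at most $C^n$. Moreover, $\nrm{H_p}\le m(n^q+\nrm\G)$, and \eqref{eq:tail} gives $\E(1+\nrm\G)^n\le C^n$. By Fatou's lemma,
\[
\E\sum_{\xs}\frac1{\smin(H_p(\xs))}\le(Cn^q)^n .
\]
By Markov's inequality, some eigenvector fails to be $e^{-n^2}$-Newton-stable with probability at most $(Cn^q)^ne^{-n^2}$. This is below $e^{-n}$ for $n\ge n_0(m,q)$.
\end{proof}

\end{document}
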